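# A short proof of predictive bound analysis for dominating columns

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the predictive bound theorem of Gamrath, Koch, Martin, Miltenberger and Weninger. The theorem provides six bounds for two continuous variables of a mixed integer program, one of which dominates the other. We assume that an optimal solution exists and that the dominating variable has a finite upper bound or a positive coefficient in some row, which is less than the original requires. The original proof constructs and verifies a separate solution for each of four bounds. We break ties among optimal solutions once and read all six bounds off the chosen solution. The same argument covers two integer variables if two of the bounds are rounded.

**Mathematics Subject Classification** Primary 90C11; Secondary 90C10

## 1 Introduction

Presolving simplifies a mixed integer program before branch-and-bound begins. Some reductions keep every feasible solution, while others only promise to keep one optimal solution. Dominating columns lead to reductions of the second kind. If one variable is at least as favorable as another in the objective and in every row, value can be transferred from the second to the first at no loss.

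Bound tightening by row activities goes back to Brearley et al. [5], and Andersen and Andersen [3] treated dominated columns in linear programming. Gamrath et al. [7] combined the two ideas under the name *predictive bound analysis*. Their main theorem [7, Theorem 3] derives six bounds from one dominance relation and underlies fixing rules implemented in SCIP. Dominated columns and dual bound strengthening are described by Achterberg et al. [1], and a parallel presolving library by Gleixner et al. [8]. Adelgren and Gupte [2] noted that the predictive bounds extend to several objectives, but omitted the details. Van Doornmalen et al. [6] and Hoen et al. [9] certified dominance fixings that rest on an infinite or implied bound. The only proof of all six bounds known to us is the one in [7]. We have not compared our argument with the thesis of Weninger [11], which also develops presolving techniques.

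Each of the six bounds predicts the range of one variable under the hypothesis that the other variable is at a bound. Our proof selects an optimal solution in which this hypothesis is true whenever it is needed. What remains is to divide a single row by a single coefficient.

The ingredients are known. The transfer between the two variables and the disjunction (6) below are due to [7, Lemma 1 and Theorem 2], and we prove what we use of them. Bounding a variable by a row that blocks it is the reasoning behind dual bound strengthening [1]. Choosing an extremal optimal solution is a standard device, formalized for proof systems by Bogaerts et al. [4] and in [6]. Our contribution is the observation that one such choice replaces all the constructions and estimates of the original proof.

Section 2 fixes the notation, and Sect. 3 contains the complete proof and a comparison with the original one. In Sect. 4 we reuse the argument for integer variables, for the fixing rules and, under additional assumptions, for many pairs at once. Section 5 concludes.

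## 2 Notation and basics

We work with the mixed integer program

$$
\begin{aligned}
\min\ & c^Tx\\
\text{s.t. } & Ax\le b\\
& 0\le \ell\le x\le u\\
& x_k\in\mathbb Z\quad\text{for } k\in I,
\end{aligned}\tag{1}
$$

where $A=(a_{rk})\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c,\ell\in\mathbb R^n$, $u\in(\mathbb R\cup\{+\infty\})^n$ and $I\subseteq\{1,\dots,n\}$. Row $r$ is *tight* at $x$ if $A_{r\cdot}x=b_r$. The $k$-th unit vector is written $e_k$.

For two distinct indices $i$ and $j$, the contribution of all other variables to row $r$ lies between the *residual activities*

$$
\bar L_r=\sum_{\substack{k\ne i,j\\ a_{rk}>0}}a_{rk}\ell_k+\sum_{\substack{k\ne i,j\\ a_{rk}<0}}a_{rk}u_k,
\qquad
\bar U_r=\sum_{\substack{k\ne i,j\\ a_{rk}>0}}a_{rk}u_k+\sum_{\substack{k\ne i,j\\ a_{rk}<0}}a_{rk}\ell_k .
$$

We allow $\bar L_r=-\infty$ and $\bar U_r=+\infty$. Every feasible $x$ therefore satisfies

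$$
a_{ri}x_i+a_{rj}x_j\le b_r-\bar L_r\quad\text{for every row } r,\tag{2}
$$

$$
a_{ri}x_i+a_{rj}x_j\ge b_r-\bar U_r\quad\text{for every row } r \text{ that is tight at } x.\tag{3}
$$

## 3 Dominating columns

### 3.1 Dominance relation

**Definition 1** ([7]) Let $x_j$ and $x_i$ be distinct variables of (1), both continuous or both integer. Then $x_j$ *dominates* $x_i$, written $x_j\succ x_i$, if $c_j\le c_i$ and $a_{rj}\le a_{ri}$ for all rows $r$.

For such a pair, the rows that can block an increase of $x_j$ or a decrease of $x_i$ are, respectively,

$$
P=\{r\mid a_{rj}>0\}\qquad\text{and}\qquad N=\{r\mid a_{ri}<0\}.\tag{4}
$$

Since $a_{rj}\le a_{ri}$, the set $P$ consists exactly of the rows in which both coefficients are positive, and $N$ of those in which both are negative.

A small instance shows how the proof will proceed.

**Example 1**

$$
\begin{aligned}
\min\ & -2x_1+x_2-3x_3\\
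\text{s.t. } & x_1+2x_2+x_3\le 4\\
& -2x_1-x_2-x_3\le -3\\
& 0\le x_1,x_2\le 5,\quad x_3\in\{0,1\}
\end{aligned}
$$

Here $x_1\succ x_2$. The first row keeps $x_1$ below its upper bound, so a positive value of $x_2$ could be profitably transferred to $x_1$. Hence $x_2=0$ at the optimum. The first row is tight there, since otherwise $x_1$ could grow. This gives $x_1=4-x_3\ge3$, whatever the value of $x_3$. The optimal solution is $(3,0,1)$.

### 3.2 Predictive bound analysis

The bounds are obtained by solving (2) and (3) for one of the two variables.

**Definition 2** ([7]) Let $x_j\succ x_i$ and $\{s,t\}=\{i,j\}$. For $\xi\in\mathbb R$ put

$$
\begin{aligned}
\mathrm{MAXL}_s^t(\xi)&=\max_{r\in N}\frac{b_r-\bar L_r-a_{rt}\xi}{a_{rs}}, &
\mathrm{MINL}_s^t(\xi)&=\min_{r\in P}\frac{b_r-\bar L_r-a_{rt}\xi}{a_{rs}},\\
\mathrm{MAXU}_s^t(\xi)&=\max_{r\in N}\frac{b_r-\bar U_r-a_{rt}\xi}{a_{rs}}, &
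\mathrm{MINU}_s^t(\xi)&=\min_{r\in P}\frac{b_r-\bar U_r-a_{rt}\xi}{a_{rs}}.
\end{aligned}
$$

These are the functions of [7, Definition 3]. There the contribution of $x_s$ is first included in the activity and then removed, whereas we leave it out from the start.

In [7] the values are assumed to be finite, and $P$ and $N$ to be nonempty. We admit infinite values, with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, and assign each function the value $-\infty$ at $\xi=+\infty$. All four functions are non-increasing, because $a_{rt}/a_{rs}>0$ for $r\in P\cup N$.

**Lemma 1** *Let $x$ be feasible for (1), $x_j\succ x_i$ and $\{s,t\}=\{i,j\}$.*

(a) $\mathrm{MAXL}_s^t(x_t)\le x_s\le\mathrm{MINL}_s^t(x_t)$.

(b) *If a row in $P$ is tight at $x$, then $x_s\ge\mathrm{MINU}_s^t(x_t)$.*

(c) *If a row in $N$ is tight at $x$, then $x_s\le\mathrm{MAXU}_s^t(x_t)$.*

*Proof* Subtract $a_{rt}x_t$ and divide by $a_{rs}$, which is positive for $r\in P$ and negative for $r\in N$. Doing so in (2) for all these rows gives (a). Doing so in (3) for the tight row gives (b) and (c). □

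We can now prove the theorem of Gamrath et al.

**Theorem 1** *Suppose that (1) has an optimal solution. Let $x_j\succ x_i$ be continuous variables with $u_j<\infty$ or $P\neq\emptyset$. Then there is an optimal solution that satisfies all of the following:*

(i) $x_j\le\mathrm{MINL}_j^i(\ell_i)$,

(ii) $x_i\ge\mathrm{MAXL}_i^j(u_j)$,

(iii) $x_j\ge\min\{u_j,\mathrm{MAXL}_j^i(\ell_i)\}$,

(iv) $x_i\le\max\{\ell_i,\mathrm{MINL}_i^j(u_j)\}$,

(v) $x_j\ge\min\{u_j,\mathrm{MINU}_j^i(\ell_i)\}$, *provided that* $c_j\le0$,

(vi) $x_i\le\max\{\ell_i,\mathrm{MAXU}_i^j(u_j)\}$, *provided that* $c_i\ge0$.

*Proof* Fix an optimal solution $\bar x$. The optimal solutions with $x_i\le\bar x_i$ and $x_k=\bar x_k$ for all $k\ne i,j$ form a nonempty compact set, since $u_j$ or any row in $P$ bounds $x_j$ from above. Let $x$ maximize $x_j-x_i$ over this set. Then

$$
x+\varepsilon d\ \text{ is not an optimal solution for any }\varepsilon>0\text{ and }d\in\{e_j-e_i,\ e_j,\ -e_i\}.\tag{5}
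$$

By dominance, a step along $e_j-e_i$ increases neither the objective nor any row activity. It must therefore be blocked by a variable bound, that is,

$$
x_j=u_j\quad\text{or}\quad x_i=\ell_i.\tag{6}
$$

(i), (ii) Lemma 1(a) and monotonicity give $x_j\le\mathrm{MINL}_j^i(x_i)\le\mathrm{MINL}_j^i(\ell_i)$ and $x_i\ge\mathrm{MAXL}_i^j(x_j)\ge\mathrm{MAXL}_i^j(u_j)$.

(iii), (v) Both hold if $x_j=u_j$. Otherwise $x_i=\ell_i$ by (6), and Lemma 1(a) gives (iii). If $c_j\le0$, some row in $P$ is tight, or else a small step along $e_j$ would contradict (5). Lemma 1(b) then gives (v).

(iv), (vi) Both hold if $x_i=\ell_i$. Otherwise $x_j=u_j$ by (6), and Lemma 1(a) gives (iv). If $c_i\ge0$, some row in $N$ is tight, or else a small step along $-e_i$ would contradict (5). Lemma 1(c) then gives (vi). □

Theorem 1 contains [7, Theorem 3], where $P\ne\emptyset$ is a standing assumption and the existence of an optimal solution is understood. In the case we exclude, $u_j=\infty$ and $P=\emptyset$, the bound in (v) would read $x_j\ge+\infty$.

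### 3.3 Comparison with the original proof

Bounds (i) and (ii) are ordinary bound tightening in both proofs. The difference lies in the other four. In [7] the disjunction (6) motivates these bounds but is not used to prove them. Instead, an optimal solution that violates a bound is repaired, separately for each bound.

For (iii) and (iv), the repair transfers exactly the amount $\alpha$ of the violation. One must then show that the other variable has enough room $\beta$. This is done by combining two activity inequalities into $\beta\ge\alpha\,a_{rj}/a_{ri}$ or $\beta\ge\alpha\,a_{ri}/a_{rj}$ and observing that the relevant ratio is at least one.

For (v) and (vi), the repair starts with a partial transfer and a case distinction. It continues with a second move to the predicted value, whose feasibility is verified by contradiction through a further activity estimate.

None of these steps occurs above. We compute no step length and never have to show that a predicted value is feasible. There is also no need to check that four repairs are compatible, because all six bounds are read off the same point.

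## 4 Further consequences

Nothing in this section is needed for Theorem 1.

### 4.1 Integer variables and fixings

For integer variables, unit steps take the place of small steps. Rounding is understood to leave $\pm\infty$ unchanged.

**Corollary 1** *Theorem 1 also holds for integer variables $x_j\succ x_i$ whose finite bounds are integral, if $\mathrm{MINU}_j^i(\ell_i)$ is rounded down in (v) and $\mathrm{MAXU}_i^j(u_j)$ is rounded up in (vi).*

*Proof* Choose $x$ as before. Using (5) with $\varepsilon=1$ we obtain (6), and (i)–(iv) follow without change.

Suppose that $x_j<u_j$ and $c_j\le0$. Then $x_i=\ell_i$, and $x+e_j$ violates a row $r\in P$. Hence $a_{rj}(x_j+1)+a_{ri}\ell_i>b_r-\bar U_r$. It follows that $x_j+1>\mathrm{MINU}_j^i(\ell_i)$, so $x_j\ge\lfloor\mathrm{MINU}_j^i(\ell_i)\rfloor$.

Suppose that $x_i>\ell_i$ and $c_i\ge0$. Then $x_j=u_j$, and $x-e_i$ violates a row in $N$. The same calculation gives $x_i-1<\mathrm{MAXU}_i^j(u_j)$, so $x_i\le\lceil\mathrm{MAXU}_i^j(u_j)\rceil$. □

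The rounding is necessary. For $\min\{-x_1\mid 2x_1+2x_2\le1,\ x\in\{0,1\}^2\}$ we have $x_1\succ x_2$ and $\mathrm{MINU}_1^2(0)=1/2$, but $x_1=0$ in the only feasible solution.

The fixing rules of [7, Corollaries 1 and 2] become tests of the rows at the single point $(x_j,x_i)=(u_j,\ell_i)$.

**Corollary 2** *In the setting of Theorem 1 or Corollary 1, let $u_j<\infty$ and put $g_r=b_r-a_{rj}u_j-a_{ri}\ell_i$. There is an optimal solution such that*

(i) $x_j=u_j$ *if $\bar L_r\ge g_r$ for some $r\in N$,*

(ii) $x_i=\ell_i$ *if $\bar L_r\ge g_r$ for some $r\in P$,*

(iii) $x_j=u_j$ *if $c_j\le0$ and $\bar U_r\le g_r$ for all $r\in P$,*

(iv) $x_i=\ell_i$ *if $c_i\ge0$ and $\bar U_r\le g_r$ for all $r\in N$.*

*Proof* Each condition on the rows can be solved for $u_j$ or for $\ell_i$. In the order listed, the conditions are equivalent to

$$
\begin{aligned}
\mathrm{MAXL}_j^i(\ell_i)\ge u_j&\iff\mathrm{MAXL}_i^j(u_j)\ge\ell_i,\\
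\mathrm{MINL}_i^j(u_j)\le\ell_i&\iff\mathrm{MINL}_j^i(\ell_i)\le u_j,\\
\mathrm{MINU}_j^i(\ell_i)\ge u_j&\iff\mathrm{MINU}_i^j(u_j)\ge\ell_i,\\
\mathrm{MAXU}_i^j(u_j)\le\ell_i&\iff\mathrm{MAXU}_j^i(\ell_i)\le u_j.
\end{aligned}
$$

The inequalities on the left turn bounds (iii)–(vi) of Theorem 1 into the stated fixings. In the integer case they survive rounding, because $u_j$ and $\ell_i$ are integral. □

The left column lists the criteria of [7, Corollary 1] and the right column those of [7, Corollary 2].

### 4.2 Many pairs at once

A different tie-breaking rule yields one solution that serves many pairs. We call $x_j\succ x_i$ *strict* if $x_i\succ x_j$ does not hold.

**Corollary 3** *Suppose that the set of optimal solutions of (1) is nonempty and bounded. Then a single optimal solution satisfies, for every strict pair $x_j\succ x_i$ of continuous variables, bounds (i)–(iv) of Theorem 1, bound (v) if $c_j<0$, and bound (vi) if $c_i>0$.*

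*Proof* Let $x$ minimize $\sum_rA_{r\cdot}x$ over the compact set of optimal solutions. For a strict pair, a step along $e_j-e_i$ strictly decreases the objective or this sum, so (5) holds for that direction. It also holds for $e_j$ if $c_j<0$, and for $-e_i$ if $c_i>0$. After the choice of the optimal solution $x$, the proof of Theorem 1 uses only (5), and it needs the last two directions only for (v) and (vi), respectively. □

The strict cost conditions cannot both be relaxed. Take $c=0$, $x\in[0,1]^3$ and the rows $x_1+2x_2+3x_3\le6$ and $-3x_1-2x_2-x_3\le0$. Bound (v) for $x_2\succ x_3$ demands $x_2=1$, while bound (vi) for $x_1\succ x_2$ demands $x_2=0$. Wang et al. [10] describe a similar conflict for variables of zero cost when dual fixing is combined with probing.

## 5 Conclusions

The six predictive bounds of Gamrath et al. hold at an optimal solution in which the dominating variable cannot be raised, the dominated variable cannot be lowered, and no value can be transferred from the latter to the former. Under the assumptions of Theorem 1, one tie-breaking step produces such a solution. Each bound then follows from a variable bound or from dividing a row by a coefficient.
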